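# The Order of a Pair Can Decide Where Adaptive Online Gradient Descent Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Online gradient descent for pairwise learning pairs each new sample with the preceding one. We ask whether it matters which of the two is placed first in the loss. Both orders have the same objective, the same distribution of stochastic gradients at every point, and the same known guarantees. We show that the order can nevertheless decide which minimizer is reached. For adaptive online gradient descent with momentum, we prove that near a manifold of minimizers the iterates follow an explicit vector field, and that exchanging the two samples changes this field by a Lie bracket. For the least-squares ranking loss, this change can be any tangent vector field. In particular, one order can lead to the sharpest minimizer while the other leads to the flattest, with an arbitrarily large ratio of sharpness. We characterize the models for which the order never matters and compute their implicit regularizer. We also solve an AUC maximization problem in which the selected features switch at momentum $2/7$.

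## 1 Introduction

Let $\mathcal P$ be a distribution on a sample space $\Xi$, and let $F(x;\xi,\xi')$ be the loss of a parameter $x\in\mathbb R^d$ on an ordered pair of samples. Pairwise learning asks for a solution of

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\mathbb E\,F(x;\xi,\xi')\Big\},\qquad \xi,\xi'\sim\mathcal P\ \text{independent}.\tag{1}$$

The loss need not be symmetric. A ranking loss, for example, is often charged only when the first item should be ranked above the second. Problem (1) is unchanged if we replace $F$ by

$$F^{\rm sw}(x;\xi,\xi'):=F(x;\xi',\xi)\qquad\text{or}\qquad F^{\rm sym}:=\tfrac12(F+F^{\rm sw}),$$

so the choice is usually treated as a convention. Sun et al. (2023, Remark 2) note, for instance, that Yang et al. (2021) state a one-sided AUC loss and use a two-sided one in their code.

If every step draws a fresh pair, $F$ and $F^{\rm sw}$ generate the same process in law. The methods of Yang et al. and Sun et al. instead use the overlapping pairs $(\xi^k,\xi^{k-1})$, so each sample occupies one slot and then the other. Their convergence bounds cannot tell minimizers apart. This paper asks whether the order of the slots changes the minimizer that is reached, and by how much.

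### 1.1 The Adaptive Online Gradient Descent and Its Variants

We study the adaptive online gradient descent (AOGD) of Sun et al. (2023) on the full space.

> **Algorithm 1** AOGD for pairwise learning
>
> **Parameters:** $\eta>0$, $0\le\theta<1$. **Initialization:** fixed $x^1$, $m^0=0$, $v^0>0$, $\xi^0\sim\mathcal P$.
>
> **for** $k=1,2,\dots$
>
> 1. draw $\xi^k\sim\mathcal P$ and set $g^k=\nabla F(x^k;\xi^k,\xi^{k-1})$
> 2. $m^k=\theta m^{k-1}+(1-\theta)g^k$
> 3. $v^k=v^{k-1}+\|g^k\|^2$
> 4. $x^{k+1}=x^k-\gamma_km^k$, where $\gamma_k:=\eta/\sqrt{v^k}$

The *swapped* and *symmetrized* variants run Algorithm 1 on $F^{\rm sw}$ and $F^{\rm sym}$. The *fresh* variant evaluates $F$ on two new samples at every step.

### 1.2 Comparison with Closely Related Works

Li et al. (2022a), building on Katzenberger (1991), determine how SGD moves along a manifold of minimizers. When the noise covariance is a constant multiple of the Hessian, SGD decreases the sharpness $\operatorname{tr}\nabla^2f$. Wang et al. (2024) show that momentum leaves the limiting motion unchanged, and Shalova et al. (2024) treat general injected noise. We use the projection onto the manifold from these works, and the first term of our formula (2) is due to Li et al. There are three differences.

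1) Their noise is drawn afresh at each step. Overlapping pairs create an additional term that is not determined by the covariance, or even by all the autocovariances at each point. In Theorem 2 all of these are constant multiples of the Hessian, yet the motion is arbitrary.

2) With overlapping pairs, momentum changes the motion at leading order.

3) Their limit theorems let a stepsize tend to zero on a finite rescaled horizon. Our statements concern the entire infinite run of Algorithm 1.

### 1.3 Challenges in the Analysis and Difference from Existing Analysis

The iterate $x^k$ depends on $\xi^{k-1}$, which biases the update by $\mathcal O(\gamma_k^2)$. Yang et al. and Sun et al. step back to $x^{k-1}$ and bound this bias. We need its exact value, because $\sum_k\gamma_k^2$ diverges and nothing opposes the bias along the minimizers.

We therefore expand to second order around an earlier iterate. The remainder must be summable over the whole run, which we obtain by using $(f-f^*)^2$ as a Lyapunov function. To realize an arbitrary motion, we then rotate the score gaps of a ranking model in a way that leaves both the objective and the gradient covariances unchanged.

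### 1.4 Contributions

- We identify the vector field that AOGD follows along a manifold of minimizers, including the effects of overlap and momentum (Theorem 1).
- We prove that for a standard ranking loss, with the objective prescribed in advance, the effect of the order can be any tangent vector field (Theorem 2).
- We give a necessary and sufficient condition on the model for the order to be irrelevant, and we compute the implicit regularizer under this condition (Theorem 3).

### 1.5 Notation

For $z$ on a manifold $\Gamma$, let $P=P(z)$ be the orthogonal projection onto the tangent space. We write $\nabla_\Gamma$ for the gradient along $\Gamma$ and $\partial_t$ for the derivative in a tangent direction $t$. We set $H=\nabla^2f$. For a matrix $Q$, we write $\nabla^2\varphi[Q]=\sum_{ij}Q_{ij}\partial_{ij}\varphi$ and $\nabla^3f[Q]=\sum_{ij}Q_{ij}\partial_{ij}\nabla f$. The positive constants $c,C$ may change from line to line.

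### 1.6 Organization

Section 2 states the assumptions and main results, and Section 3 treats AUC maximization. Section 4 discusses further related work, and Section 5 concludes. All proofs are in the appendices.

## 2 Convergence Analysis

### 2.1 Assumptions

- **Assumption 1:** *$F$ is measurable and is $C^\infty$ in $x$. On compact sets, $F$ and each of its derivatives are bounded uniformly in the samples.*
- **Assumption 2:** *For some $f^*$ and $r>0$, the set $\{f<f^*+r\}$ has a bounded connected component $\mathcal U$ whose critical points form a compact connected smooth submanifold $\Gamma$. On $\Gamma$ we have $f=f^*$, and $H$ is positive definite on the normal space.*
- **Assumption 3:** *Every $F(\cdot;\xi,\xi')$ is constant on $\Gamma$, and $\mathbb E\|\nabla F\|^2>0$ on $\Gamma$.*

Assumption 2 is the usual nondegeneracy condition for overparameterized models, with compactness added. Assumption 3 holds when all points of $\Gamma$ make the same predictions on the data and some gradient noise remains. It implies that stochastic gradients on $\Gamma$ are normal to $\Gamma$.

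We use one result from dynamical systems. Under Assumptions 1 and 2, the gradient flow of $f$ from any $x\in\mathcal U$ converges to a point $\Phi(x)\in\Gamma$, and $\Phi$ is $C^\infty$ on $\mathcal U$ (Falconer, 1983).

### 2.2 General Cases

The expected losses of a sample in the first and second slots are

$$a(x;\xi):=\mathbb E_{\xi'}F(x;\xi,\xi'),\qquad b(x;\xi):=\mathbb E_{\xi'}F(x;\xi',\xi).$$

Evaluating $a$ and $b$ at the same sample, define

$$\Sigma_0:=\mathbb E[\nabla F\nabla F^\top],\quad \Sigma_1:=\mathbb E[\nabla a\nabla b^\top],\quad \Sigma:=\Sigma_0+\Sigma_1+\Sigma_1^\top,\quad \omega:=\mathbb E[\nabla^2b\,\nabla a].$$

On $\Gamma$ we have $P\Sigma=0$, so there is a unique symmetric $Q$ with $HQ+QH=\Sigma$ and $PQ=0$. Define the tangent vector field

$$V:=-\tfrac12P\,\nabla^3f[Q]+(1-\theta)P\omega.\tag{2}$$

While the iterates are in $\mathcal U$, put $z^k:=\Phi(x^k)$ and define $e^k$ by

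$$z^{k+1}=z^k+\gamma_k^2V(z^k)+e^k.\tag{3}$$

Let $\mathcal E$ be the event that $\operatorname{dist}(x^k,\Gamma)\to0$.

**Theorem 1** *Let Assumptions 1–3 hold.*

*(a) For every $\eta>0$, almost surely on $\mathcal E$, we have $\gamma_k^2=\Theta(1/k)$ and the series $\sum_ke^k$ converges.*

*(b) Let $x^1\in\mathcal U$ and $\varepsilon,\delta>0$. For all sufficiently small $\eta$, the following holds with probability at least $1-\delta$: all iterates lie in $\mathcal U$, the event $\mathcal E$ occurs, and $\sup_n\|\sum_{k=1}^ne^k\|\le\varepsilon$.*

Thus (3) is an Euler scheme for $\dot z=V(z)$ with clock $\tau_n:=\sum_{k<n}\gamma_k^2=\Theta(\ln n)$. Let $\psi_\tau$ be the flow of $V$. An *attractor* is a compact invariant set that attracts some neighborhood uniformly, such as an asymptotically stable zero of $V$.

**Proposition 1** *Let Assumptions 1–3 hold.*

*(a) For every $\eta>0$ and $L>0$, almost surely on $\mathcal E$,*

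$$\lim_{j\to\infty}\ \sup_{n:\,0\le\tau_n-\tau_j\le L}\|x^n-\psi_{\tau_n-\tau_j}(z^j)\|=0.$$

*(b) If $x^1\in\mathcal U$ and the flow from $\Phi(x^1)$ approaches an attractor $\Lambda$, then $\mathbb P(\operatorname{dist}(x^k,\Lambda)\to0)$ tends to $1$ as $\eta\to0$.*

These results also apply to the three variants, whose fields we denote by $V^{\rm sw}$, $V^{\rm sym}$ and $V^{\rm fr}$. For the fresh variant, regard a pair as a single sample and use a loss that ignores its second slot. Then $b=f$, so $\Sigma_1$ and $\omega$ vanish on $\Gamma$, and $V^{\rm fr}$ does not depend on $\theta$.

Swapping exchanges $a$ and $b$ and preserves $f$ and $\Sigma$. Hence

$$V-V^{\rm sw}=(1-\theta)\,P\,\mathbb E\big[\nabla^2b\,\nabla a-\nabla^2a\,\nabla b\big].\tag{4}$$

The expression inside the expectation is the Lie bracket of the two gradient fields that one sample generates in its two roles.

### 2.3 Ranking Cases

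Consider $N$ queries, each with three documents of ranks $1,2,3$. A sample is a uniformly random document $(j,i)$, where $j$ is the query and $i$ is the rank. A model assigns smooth scores $s_{j,i}(x)$. We use the least-squares ranking loss

$$F\big(x;(j,i),(j',i')\big)=\tfrac12\big(1-s_{j,i}(x)+s_{j',i'}(x)\big)^2\,\mathbb I_{[j=j',\ i<i']}.\tag{5}$$

**Theorem 2** *Let $h:\mathbb R^d\to\mathbb R^p$ be smooth, with $p<d$. Let $\Gamma$ be a compact connected component of $h^{-1}(0)$ on which the Jacobian of $h$ has rank $p$, and let $Y$ be any smooth tangent vector field on $\Gamma$. There are scores for $N=4dp$ queries such that the loss (5) satisfies Assumptions 1–3, its objective is $f=\frac12\|h\|^2+\frac1{54N}$, and for every $\theta\in[0,1)$,*

$$V=-\kappa\nabla_\Gamma\operatorname{tr}H+(1-\theta)Y,\qquad V^{\rm sw}=-\kappa\nabla_\Gamma\operatorname{tr}H-(1-\theta)Y,$$

$$V^{\rm fr}=-\tfrac1{36}\nabla_\Gamma\operatorname{tr}H,\qquad V^{\rm sym}=-\kappa'\nabla_\Gamma\operatorname{tr}H.$$

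*Here $\kappa=\frac1{36}-\frac{\theta}{324N}>0$, and $\kappa'\ge\frac1{72}$ is a constant. On $\Gamma$ we have $\Sigma_0=H/9$ and $\Sigma_1=-H/(162N)$, whatever $Y$ is.*

For each $\theta$, every smooth flow on $\Gamma$ is therefore the long-run motion of AOGD on some ranking problem with the prescribed objective. Fresh pairs decrease the sharpness on all of these problems.

**Corollary 1** *For every $\lambda>1$ and $\theta\in[0,1)$, there is a problem (5) with two parameters and eight queries that has the following properties. Its global minimizers form an ellipse on which $\operatorname{tr}H$ ranges over $[1,\lambda]$. Let $x^1\in\mathcal U$, with $\Phi(x^1)$ off the coordinate axes. Then, with probability tending to $1$ as $\eta\to0$, AOGD converges to a minimizer with $\operatorname{tr}H=\lambda$, while the swapped, symmetrized and fresh variants converge to minimizers with $\operatorname{tr}H=1$.*

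**Remark 1** The scores in Theorem 2 are designed to realize $Y$, but a dependence on the order needs no special design. Take one query and any model whose gaps $u=s_1-s_2$ and $u'=s_2-s_3$ equal their optimal value $2/3$ on $\Gamma$. Equation (13) below gives

$$V-V^{\rm sw}=\tfrac{1-\theta}{243}P(\nabla^2u\,\nabla u'-\nabla^2u'\,\nabla u).$$

For quadratic gaps $u=x^\top Ax$ and $u'=x^\top A'x$ with symmetric $A,A'$, the bracket is $4(AA'-A'A)x$.

### 2.4 Commuting Cases

We now fix the model and vary the loss. Let $h$ and $\Gamma$ be as in Theorem 2. A *loss on $h$* is a function $F(x;\xi,\xi')=\ell(h(x);\xi,\xi')$, with $\ell$ smooth in its first argument, that satisfies Assumptions 1–3 for this $\Gamma$. Define

$$R_\theta:=\mathbb E\|\nabla F\|^2+2\theta\,\mathbb E\langle\nabla a,\nabla b\rangle=\operatorname{tr}\Sigma_0+2\theta\operatorname{tr}\Sigma_1.$$

**Theorem 3** *For any $\theta\in[0,1)$, the following are equivalent.*

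*(i) $V=V^{\rm sw}$ for every loss on $h$.*

*(ii) $P(\nabla^2h_i\nabla h_j-\nabla^2h_j\nabla h_i)=0$ on $\Gamma$ for all $i,j$.*

*(iii) $V=-\frac14\nabla_\Gamma R_\theta$ for every loss on $h$.*

*When they hold, $V^{\rm fr}=-\frac14\nabla_\Gamma R_0$. Moreover, $(1-\theta)R_0\le R_\theta\le(1+\theta)R_0$ on $\Gamma$.*

Condition (ii) is a tangential version of the commuting condition of Li et al. (2022b). It holds for models with one output and for diagonal linear networks. For such models, neither overlap alone nor momentum alone changes the field. Together they add $2\theta\operatorname{tr}\Sigma_1$ to the regularizer.

Their joint effect is bounded. Since $R_\theta$ does not increase along the flow, $R_0$ grows by a factor of at most $(1+\theta)/(1-\theta)$. Corollary 1, in which $R_0=\operatorname{tr}H/9$, shows that no such bound holds for general models.

## 3 Exact Results for AUC Maximization

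We return to the two losses discussed in Remark 2 of Sun et al. (2023). A sample is $(q,y)$, with features $q$ and label $y=\pm1$. With the square surrogate, the one-sided loss is

$$F=\tfrac12\big(1-s(x;q)+s(x;q')\big)^2\,\mathbb I_{[y=1,\ y'=-1]},$$

and the two-sided loss is $F+F^{\rm sw}$.

For the one-sided loss, $a\equiv0$ on negative samples and $b\equiv0$ on positive samples. Thus $\Sigma_1=0$ and $\omega=0$, and $V=V^{\rm sw}=V^{\rm fr}$ for every score model. This explains why Theorem 2 uses three ranks: the middle document is active in both slots.

The two-sided loss has no order, but it does feel the overlap. Take the diagonal network $s(x;q)=\langle w,q\rangle$ with $w=(x_1^2,x_2^2,x_3^2)$, and four equally likely samples. The positive samples have features $0$ and $(1,0,\frac12)$, and the negative samples have features $0$ and $-(0,1,\frac56)$. One component of the set of global minimizers is the closed curve

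$$\Gamma=\big\{x:\ x_1>0,\ \ x_1^2+\tfrac12x_3^2=\tfrac23,\ \ x_2^2+\tfrac56x_3^2=\tfrac23\big\}.$$

**Proposition 2** *In this problem, let $x^1\in\mathcal U$ and suppose that $\Phi(x^1)$ has no zero coordinate. With probability tending to $1$ as $\eta\to0$, the weights $w$ converge to the limit in Table 1.*

Table 1: Limit of the weight vector.

| Sampling and loss | $0\le\theta<2/7$ | $2/7<\theta<1$ |
|---|---|---|
| fresh pairs, either loss | $(\frac23,\frac23,0)$ | $(\frac23,\frac23,0)$ |
| overlapping pairs, one-sided loss | $(\frac23,\frac23,0)$ | $(\frac23,\frac23,0)$ |
| overlapping pairs, two-sided loss | $(\frac23,\frac23,0)$ | $(\frac4{15},0,\frac45)$ |

At $\theta=0.9$, the value used in the experiments of Sun et al., the two losses select different features.

## 4 More Related Works

Kar et al. (2013) prove risk bounds for online pairwise learning with finite buffers. Yang et al. (2021) show that a buffer of size one attains the optimal convex rate, and Sun et al. (2023) add momentum and adaptive stepsizes. Jin et al. (2024) prove almost sure stationarity for AdaGrad-Norm. None of these works addresses selection among minimizers.

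The preference of label-noise SGD for flat minimizers was established by Blanc et al. (2020) and Damian et al. (2021). Orvieto et al. (2022) obtain a similar preference from anticorrelated perturbations. Modified losses for sampling without replacement are derived by Smith et al. (2021) and Beneventano (2023), and with momentum by Cattaneo & Shigida (2025).

Lie bracket corrections are classical in the approximation of stochastic differential equations (Sussmann, 1991; Kelly & Melbourne, 2016). They also appear in local expansions of order effects in training (Dherin, 2023; Sweeney, 2026). The bracket in (4) is an instance of this mechanism. Our contribution is to show that pairing consecutive i.i.d. samples produces it, and to determine its effect on the limit of the algorithm. The representation of a vector field by amplitudes and phases in Appendix B follows an idea from the construction of universal connections (Narasimhan & Ramanan, 1961). The passage from Theorem 1 to Proposition 1 is the pseudotrajectory argument of Benaïm (1999).

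## 5 Conclusions

When consecutive pairs overlap, the order of the two arguments of the loss is a real algorithmic choice. It is irrelevant for all losses exactly when the model is tangentially commuting. For general models it can produce any motion along the minimizers. Symmetrizing the loss removes the bracket, although the overlap can still change the selected solution.

**Limitation and future work.** We assume a compact manifold and gradient noise that is normal to it. The scores in Theorem 2 can have large second derivatives, and we have not measured the effect in practical networks. Since the clock of AOGD is logarithmic, the limits can take very many steps to appear. Tangential noise and the statistical consequences of the order remain to be studied.

## A Proofs of Results in the General Scenario

We may assume that $F$ and each of its derivatives are globally bounded. To see this, multiply $F$ by a smooth cutoff that equals $1$ on an open ball containing $\overline{\mathcal U}$. The original and truncated runs agree until they leave the ball. On $\mathcal E$ the iterates are bounded, so Theorem 1(a) follows by using countably many balls. For Theorem 1(b), one ball suffices.

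Let $B$ bound $\|\nabla F\|$, and hence also $\|m^k\|$. Fix $\bar\eta>0$. All constants below are uniform over $\eta\le\bar\eta$.

### A.1 Technical Lemmas

We use the notation

$$y^k:=x^k-\tfrac{\theta}{1-\theta}\gamma_{k-1}m^{k-1},\quad D_k:=\min\{1,\operatorname{dist}(x^k,\Gamma)\},\quad T_n:=\sum_{k=1}^n(\gamma_k^2D_k+\gamma_k^3).$$

The sequence $y^k$ is the standard auxiliary sequence for momentum methods. Directly from the algorithm,

$$\gamma_k\le\gamma_{k-1}\le\sqrt{1+B^2/v^0}\,\gamma_k,\qquad \|x^{k+1}-x^k\|+\|y^k-x^k\|\le C\gamma_k.\tag{6}$$

Call $\varphi\in C_c^\infty(\mathbb R^d)$ *tangential* if $\nabla\varphi$ is tangent to $\Gamma$ at every point of $\Gamma$. Define

$$\mathcal A\varphi:=\tfrac12\nabla^2\varphi[\Sigma]+(1-\theta)\langle\nabla\varphi,\omega\rangle,$$

$$E_n(\varphi):=\varphi(x^{n+1})-\varphi(x^1)+\sum_{k=1}^n\Big[\gamma_{k-1}\langle\nabla\varphi,\nabla f\rangle(y^k)-\gamma_k^2\mathcal A\varphi(x^k)\Big].$$

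**Lemma 1** *We have $\partial\Phi\,\nabla f=0$ on $\mathcal U$. On $\Gamma$, we have $\partial\Phi=P$ and, coordinatewise, $\mathcal A\Phi=V$.*

**Lemma 2** *For every $\delta>0$ there is $C_\delta$ such that, with probability at least $1-\delta$, $v^n\ge\sum_{k=1}^n\operatorname{tr}\Sigma_0(x^k)-C_\delta n^{2/3}$ for all $n$.*

**Lemma 3** *Let $\varphi$ be tangential. There is $C$ such that for all $\lambda\ge1$ and $s>0$, with probability at least $1-6e^{-\lambda s}$,*

$$|E_n(\varphi)|\le3s+C\eta+C\lambda T_n\qquad\text{for all }n.$$

*Moreover, $E_n(\varphi)$ converges almost surely on $\{T_\infty<\infty\}$.*

### A.2 Proof of Theorem 1

Fix $0<r_1<r_2<r$. For part (b), choose $r_1>f(x^1)-f^*$. The sets $\mathcal U_i:=\{x\in\mathcal U:f(x)\le f^*+r_i\}$ are compact, and $\mathcal U_1$ lies in the interior of $\mathcal U_2$. By Assumptions 2 and 3 and compactness, on $\mathcal U_2$ we have

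$$f-f^*\ge c\operatorname{dist}(\cdot,\Gamma)^2,\qquad\|\nabla f\|\ge c\operatorname{dist}(\cdot,\Gamma),\qquad\operatorname{tr}\Sigma_0\ge c.$$

The last bound uses $\operatorname{tr}\Sigma_0\ge\|\nabla f\|^2>0$ off $\Gamma$.

Take a nonnegative $\chi\in C_c^\infty(\mathcal U)$ equal to $1$ near $\mathcal U_2$. The functions $W:=\chi(f-f^*)^2$ and $\varphi_i:=\chi\Phi_i$ are tangential. Since $\nabla W$ and $\nabla^2W$ vanish on $\Gamma$, we have $|\mathcal AW(x^k)|\le CD_k$.

On $\mathcal U_2$, $\langle\nabla W,\nabla f\rangle=2(f-f^*)\|\nabla f\|^2$. So whenever $y^k\in\mathcal U_2$, (6) gives

$$I_k:=\gamma_{k-1}\langle\nabla W,\nabla f\rangle(y^k)\ge\max\{0,\ c\gamma_kD_k^4-C\gamma_k^3\}.\tag{7}$$

Put $S_n:=\sum_{k\le n}\gamma_kD_k^4$. For $0<\sigma\le1$, separating the cases $D_k^3\ge\gamma_k/\sigma$ and $D_k^3<\gamma_k/\sigma$ gives

$$T_n\le\sigma S_n+C\sigma^{-1/3}\sum_{k\le n}\gamma_k^{7/3}.\tag{8}$$

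Finally, suppose that $x^k,y^k,x^{k+1}\in\mathcal U_2$. Lemma 1 and $\|x^k-z^k\|\le CD_k$ give

$$e_i^k=E_k(\varphi_i)-E_{k-1}(\varphi_i)+\mathcal O(\gamma_k^2D_k).\tag{9}$$

**Part (a).** We argue almost surely on $\mathcal E$. Eventually $x^k\in\mathcal U_1$, so Lemma 2 with $\delta\downarrow0$ gives $v^k\ge ck$ for large $k$. Since also $v^k\le v^0+B^2k$, we get $\gamma_k^2=\Theta(1/k)$. In particular, $\sum_k\gamma_k^{7/3}<\infty$ and eventually $y^k\in\mathcal U_2$.

Apply Lemma 3 to $W$ with $\lambda=1$, and let $s\to\infty$. Together with (7), it gives $cS_n\le Z+CT_n$ for all $n$, with a finite random variable $Z$. Taking $\sigma$ small in (8) yields $S_\infty<\infty$, and then $T_\infty<\infty$. By Lemma 3 each $E_n(\varphi_i)$ converges, so $\sum_ke^k$ converges by (9).

**Part (b).** Take $\bar\eta=1$. Choose $s>0$ with $W(x^1)+4s\le r_1^2$ and $4s\sqrt d\le\varepsilon$. Then choose $\lambda\ge1$ with $6(d+1)e^{-\lambda s}\le\delta/2$. With probability at least $1-\delta$, the bound of Lemma 2 holds with $C_{\delta/2}$, and the bound of Lemma 3 holds for $W,\varphi_1,\dots,\varphi_d$. We work on this event, and constants may now depend on $\delta$ and $\lambda$.

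Suppose that $x^1,\dots,x^n\in\mathcal U_1$. For small $\eta$, (6) places $y^1,\dots,y^n$ and $x^{n+1}$ in $\mathcal U_2$. For $k\le n$, Lemma 2 gives

$$v^k\ge\max\{v^0,\ ck-Ck^{2/3}\}\ge c'k$$

with a constant $c'>0$. Thus $\sum_{k\le n}\gamma_k^{7/3}\le C\eta^{7/3}$, and (8) with $\sigma=\eta$ gives $T_n\le\eta S_n+C\eta^2$. Lemma 3 and (7) now give

$$W(x^{n+1})+(c-C\eta)S_n\le W(x^1)+3s+C\eta.$$

For $\eta$ below a threshold independent of $n$, this implies $W(x^{n+1})+\frac c2S_n\le r_1^2$. Hence $x^{n+1}\in\mathcal U_1$. By induction all iterates lie in $\mathcal U_1$, with $S_\infty\le C$ and $T_\infty\le C\eta$.

By Lemma 3, $W(x^{n+1})+\sum_{k\le n}I_k$ converges. Since $W\ge0$ and $I_k\ge0$, the series converges, and so does $W(x^n)$. From $S_\infty<\infty$ and $\sum_k\gamma_k=\infty$ we get $\liminf D_k=0$. Therefore $W(x^n)\to0$, and $\mathcal E$ occurs. Finally, (9) and Lemma 3 give $|\sum_{k\le n}e_i^k|\le3s+C\eta\le4s$ for all $i$ and $n$. ∎

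### A.3 Proof of Proposition 1

Put $\epsilon_j:=\gamma_j^2+\sup_{n\ge j}\|\sum_{k=j}^ne^k\|$. Along the exact flow, one step of length $\gamma_k^2$ differs from an Euler step by $\mathcal O(\gamma_k^4)$. Subtract this recursion from (3) and sum. Since $V$ is Lipschitz on $\Gamma$, the discrete Gronwall inequality gives

$$\|z^n-\psi_{\tau_n-\tau_j}(z^j)\|\le C_L\epsilon_j\qquad\text{whenever }0\le\tau_n-\tau_j\le L.\tag{10}$$

Almost surely on $\mathcal E$, we have $\epsilon_j\to0$ and $x^n-z^n\to0$. This proves (a).

For (b), let $\mathcal C\subset\Gamma$ consist of $z^1$ and a closed $\rho_0$-neighborhood of $\Lambda$ that is attracted uniformly. For $0<\rho\le\rho_0$, choose $L\ge1$ such that $\psi_\tau(\mathcal C)$ is within $\rho/2$ of $\Lambda$ for all $\tau\ge L$.

Suppose that $z^j\in\mathcal C$ and $\sup_{i\ge j}\epsilon_i\le\min\{1,\rho/(2C_{2L+1})\}$. By (10), $z^n$ is within $\rho$ of $\Lambda$ whenever $\tau_n-\tau_j\in[L,2L+1]$. We can restart from an index with $\tau_n-\tau_j\in[L,L+1]$. By induction, the same bound holds whenever $\tau_n-\tau_j\ge L$.

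By Theorem 1(b), with probability tending to $1$ as $\eta\to0$, the event $\mathcal E$ occurs and this argument applies with $j=1$ and $\rho=\rho_0$. Then $z^n\in\mathcal C$ eventually. Since $\epsilon_j\to0$, the argument applies to every $\rho$ once $j$ is large. ∎

## B Proofs of Results in the Ranking Scenario

For a tangent vector $t$, formula (2) reads

$$\langle t,V\rangle=-\tfrac12\operatorname{tr}(Q\,\partial_tH)+(1-\theta)\,\mathbb E\langle\nabla a,\partial_t\nabla b\rangle.\tag{11}$$

Only the values of $H$, $\Sigma$, $\nabla a$ and $\nabla b$ on $\Gamma$ enter this expression.

Suppose that $\Sigma=\beta H$ on $\Gamma$ for a constant $\beta$. Then $Q=\frac\beta2(I-P)$. Differentiating $HP=0$ gives $P(\partial_tH)P=0$. Hence, as in Li et al. (2022a),

$$-\tfrac12\operatorname{tr}(Q\,\partial_tH)=-\tfrac\beta4\,\partial_t\operatorname{tr}H.\tag{12}$$

### B.1 Proof of Theorem 2

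**The loss at optimal gaps.** For each query write $u=s_1-s_2$ and $u'=s_2-s_3$. Then

$$f=\frac1{18N^2}\sum_{\rm queries}\big[(1-u)^2+(1-u')^2+(1-u-u')^2\big].$$

Suppose that $u=u'=2/3$ on $\Gamma$. There, the gradients of the three active pairs of a query are $-\frac13\nabla u$, $-\frac13\nabla u'$ and $\frac13(\nabla u+\nabla u')$.

A document of rank 1 has $b\equiv0$, and a document of rank 3 has $a\equiv0$. So only documents of rank 2 contribute to $\Sigma_1$ and $\omega$. Each has probability $1/(3N)$ and satisfies

$$\nabla a=-\frac{\nabla u'}{9N},\qquad\nabla b=-\frac{\nabla u}{9N}\qquad\text{on }\Gamma.\tag{13}$$

**Construction.** On $\Gamma$, the Hessian of $\frac12\|h\|^2$ is $H=\sum_l\nabla h_l\nabla h_l^\top$. Let $\zeta:\mathbb R^d\to\mathbb R^d$ be a smooth compactly supported extension of $54\sqrt3\,N\,Y/\operatorname{tr}H$, and fix $M>\sup\|\zeta\|$. For $\nu=(j,\sigma,\iota)\in\{1,\dots,d\}\times\{\pm1\}\times\{0,1\}$, set

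$$\rho_\nu(x):=\sqrt{\frac{1+\sigma\zeta_j(x)/M}{4d}},\qquad\phi_\nu(x):=\sigma\,d\,M\,x_j+\frac{\iota\pi}2.$$

These functions are smooth. Summing over $\sigma$ and $\iota$ shows that, for all constants $\alpha,\alpha'$,

$$\sum_\nu\rho_\nu^2\nabla\phi_\nu=\zeta,\qquad\sum_\nu\rho_\nu^2\cos(\phi_\nu+\alpha)\cos(\phi_\nu+\alpha')=\tfrac12\cos(\alpha-\alpha').\tag{14}$$

Index the $N=4dp$ queries by $(\nu,l)$ with $1\le l\le p$. Give query $(\nu,l)$ the scores $(u,0,-u')$, where

$$u=\tfrac23+\sqrt6N\rho_\nu\cos(\phi_\nu)\,h_l,\qquad u'=\tfrac23+\sqrt6N\rho_\nu\cos\big(\phi_\nu+\tfrac{2\pi}3\big)\,h_l.$$

Their sum is $\frac43+\sqrt6N\rho_\nu\cos(\phi_\nu+\frac\pi3)h_l$.

**Objective and covariances.** The terms of $f$ that are linear in $u-\frac23$ and $u'-\frac23$ cancel. By (14),

$$f=\frac1{18N^2}\Big[\frac N3+6N^2\cdot\frac32\|h\|^2\Big]=\frac1{54N}+\frac12\|h\|^2.$$

On $\Gamma$ we have $h=0$, so

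$$\nabla u=\sqrt6N\rho_\nu\cos(\phi_\nu)\nabla h_l,\qquad\nabla u'=\sqrt6N\rho_\nu\cos(\phi_\nu+\tfrac{2\pi}3)\nabla h_l.$$

Equations (13) and (14) then give

$$\Sigma_0=\frac{6N^2}{81N^2}\cdot\frac32H=\frac H9,\qquad\Sigma_1=\frac{6N^2}{243N^3}\cdot\Big(-\frac14\Big)H=-\frac H{162N}.$$

Assumption 1 holds because the sample space is finite. Assumption 2 holds for small $r$ by the rank condition. Assumption 3 holds because all scores are constant on $\Gamma$ and $\operatorname{tr}\Sigma_0>0$ there.

**The overlap term.** Let $\Omega:=\mathbb E\langle\nabla a,\partial_t\nabla b\rangle$ and $\Omega':=\mathbb E\langle\nabla b,\partial_t\nabla a\rangle$. Their sum is

$$\Omega+\Omega'=\partial_t\operatorname{tr}\Sigma_1=-\frac{\partial_t\operatorname{tr}H}{162N}.$$

In their difference, the derivatives of the common factor $\rho_\nu\nabla h_l$ cancel. What remains is

$$\Omega-\Omega'=\frac{2\operatorname{tr}H}{81N}\sum_\nu\rho_\nu^2\Big[\cos\phi_\nu\sin(\phi_\nu+\tfrac{2\pi}3)-\sin\phi_\nu\cos(\phi_\nu+\tfrac{2\pi}3)\Big]\partial_t\phi_\nu.$$

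The square bracket equals $\sqrt3/2$. By (14) and the choice of $\zeta$,

$$\Omega-\Omega'=\frac{\sqrt3\operatorname{tr}H}{81N}\langle\zeta,t\rangle=2\langle Y,t\rangle.$$

Now use (11) and (12) with $\beta=\frac19-\frac1{81N}$:

$$\langle t,V\rangle=-\Big(\frac1{36}-\frac1{324N}+\frac{1-\theta}{324N}\Big)\partial_t\operatorname{tr}H+(1-\theta)\langle Y,t\rangle.$$

This is the formula for $V$. Replacing $\Omega$ by $\Omega'$ gives $V^{\rm sw}$, and (12) with $\beta=1/9$ gives $V^{\rm fr}$.

**The symmetrized loss.** The losses $F$ and $F^{\rm sw}$ are never active on the same pair, so $F^{\rm sym}$ has $\Sigma_0=H/18$. It also has $a=b$. On $\Gamma$, the gradient of this function is a combination of $\nabla u$ and $\nabla u'$ with constant coefficients that depend only on the rank and on $N$. By (14), $\Sigma_1=\mu H$ for a constant $\mu$, and $\mu\ge0$ because $\Sigma_1$ is positive semidefinite. Finally, $\Omega=\frac12\partial_t\operatorname{tr}\Sigma_1$. Equations (11) and (12) give $\kappa'=\frac1{72}+\frac{\theta\mu}2$. ∎

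### B.2 Proof of Corollary 1

Take $h=\frac12(x_1^2+\lambda x_2^2-1)$. On the ellipse $h=0$,

$$\operatorname{tr}H=x_1^2+\lambda^2x_2^2=1+\lambda(\lambda-1)x_2^2.$$

Its only critical points are the four points on the axes. Two are nondegenerate minima with value $1$, and two are nondegenerate maxima with value $\lambda$.

Choose $Y=\frac{2\kappa}{1-\theta}\nabla_\Gamma\operatorname{tr}H$ in Theorem 2. Then $V=\kappa\nabla_\Gamma\operatorname{tr}H$, and the other three fields are negative multiples of $\nabla_\Gamma\operatorname{tr}H$. Proposition 1(b) completes the proof. ∎

## C Proofs of Results in the Commuting Scenario

### C.1 Proof of Theorem 3

**(iii) implies (i).** The function $R_\theta$ is unchanged by swapping.

**(i) implies (ii).** Let the samples be uniform signs, let $\mathbf e_i$ denote the coordinate vectors, and take

$$F=\tfrac12\|h(x)-\xi\mathbf e_j-\xi'\mathbf e_i\|^2.$$

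This is a loss on $h$. On $\Gamma$ it has $\nabla a=-\xi\nabla h_j$ and $\nabla b=-\xi\nabla h_i$. By (11),

$$V-V^{\rm sw}=(1-\theta)P(\nabla^2h_i\nabla h_j-\nabla^2h_j\nabla h_i).$$

**(ii) implies (iii).** Let $J$ be the Jacobian of $h$ and put $G:=JJ^\top$. The $(i,j)$ entry of $(\partial_tJ)J^\top$ is $t^\top\nabla^2h_i\nabla h_j$. By (ii) this matrix is symmetric, so it equals $\frac12\partial_tG$.

Write $f=\bar\ell\circ h$. Since $J$ has full row rank and $\nabla f=0$ on $\Gamma$, we have $\nabla\bar\ell(0)=0$. Thus, on $\Gamma$,

$$H=J^\top AJ,\qquad\Sigma=J^\top\Sigma'J,\qquad\nabla a=J^\top\alpha(\xi),\qquad\nabla b=J^\top\beta(\xi),$$

where $A,\Sigma',\alpha,\beta$ do not depend on the point of $\Gamma$. We can also write $Q=J^\top Q'J$, and the equation for $Q$ becomes $AGQ'+Q'GA=\Sigma'$. Therefore

$$\operatorname{tr}(Q\,\partial_tH)=\tfrac12\operatorname{tr}\big(Q'[(\partial_tG)AG+GA\,\partial_tG]\big)=\tfrac12\operatorname{tr}(\Sigma'\partial_tG)=\tfrac12\partial_t\operatorname{tr}\Sigma.$$

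Similarly,

$$\mathbb E\langle\nabla a,\partial_t\nabla b\rangle=\tfrac12\mathbb E[\alpha^\top(\partial_tG)\beta]=\tfrac12\partial_t\operatorname{tr}\Sigma_1.$$

Substituting into (11) gives

$$\langle t,V\rangle=-\tfrac14\partial_t(\operatorname{tr}\Sigma_0+2\operatorname{tr}\Sigma_1)+\tfrac{1-\theta}2\partial_t\operatorname{tr}\Sigma_1=-\tfrac14\partial_tR_\theta.$$

The fresh variant is the case $\Sigma_1=0$.

For the last claim, note that on $\Gamma$ the vectors $\nabla a(\xi)$ and $\nabla b(\xi')$ are independent, centered conditional expectations of $\nabla F(\xi,\xi')$. By orthogonality,

$$2|\operatorname{tr}\Sigma_1|\le\mathbb E\|\nabla a\|^2+\mathbb E\|\nabla b\|^2\le R_0.\qquad∎$$

### C.2 Proof of Proposition 2

Put $h_1=x_1^2+\frac12x_3^2-\frac23$ and $h_2=x_2^2+\frac56x_3^2-\frac23$. The four positive–negative pairs have score gaps $0$, $\frac23+h_1$, $\frac23+h_2$ and $\frac43+h_1+h_2$. At $h=0$, the gradients of their losses with respect to $h$ are

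$$0,\qquad-\tfrac13\mathbf e_1,\qquad-\tfrac13\mathbf e_2,\qquad\tfrac13(\mathbf e_1+\mathbf e_2).$$

These sum to zero, so $f$ is a strictly convex quadratic in $h$ with its minimum at $h=0$.

The gradients $\nabla h_1=(2x_1,0,x_3)$ and $\nabla h_2=(0,2x_2,\frac53x_3)$ are linearly independent on $\Gamma$. Also, $\nabla^2h_1\nabla h_2=\nabla^2h_2\nabla h_1=(0,0,\frac53x_3)$. Hence Theorem 3 applies. On $\Gamma$,

$$G_{11}=\tfrac83-x_3^2,\qquad G_{22}=\tfrac83-\tfrac59x_3^2,\qquad G_{12}=\tfrac53x_3^2.$$

For the two-sided loss, each of the four pairs has probability $1/8$. The vector $\nabla a=\nabla b$ equals $\pm\frac1{12}\nabla h_2$ on positive samples and $\pm\frac1{12}\nabla h_1$ on negative samples. Thus

$$R_\theta=\frac{G_{11}+G_{22}+G_{12}}{36}+\frac{\theta(G_{11}+G_{22})}{144}=\text{const}+\frac{2-7\theta}{648}\,x_3^2.$$

For fresh pairs or the one-sided loss, the regularizer is a positive multiple of this expression at $\theta=0$.

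The curve $\Gamma$ is a graph over an ellipse in $(x_2,x_3)$. On it, $x_3^2$ has nondegenerate minima at $x_3=0$, nondegenerate maxima at $x_2=0$, and no other critical points. The corresponding weights are $(\frac23,\frac23,0)$ and $(\frac4{15},0,\frac45)$. Proposition 1(b) gives Table 1. ∎

## D Proofs of the Technical Lemmas

Let $\mathcal F_k:=\sigma(\xi^0,\dots,\xi^k)$. The variables $m^k$, $\gamma_k$, $x^{k+1}$ and $y^{k+1}$ are $\mathcal F_k$-measurable.

### D.1 Proof of Lemma 1

This computation is from Li et al. (2022a). The map $\Phi$ is constant along the gradient flow, so $\partial\Phi\,\nabla f=0$. Expand this identity at $z+\epsilon u$ with $z\in\Gamma$.

The first order gives $\partial\Phi\,H=0$. Since $\Phi$ is the identity on $\Gamma$, it follows that $\partial\Phi=P$. The second order gives

$$\partial^2\Phi[u,Hu]=-\tfrac12P\nabla^3f[uu^\top].$$

By linearity in $uu^\top$, we obtain $\frac12\partial^2\Phi[HQ+QH]=-\frac12P\nabla^3f[Q]$. Hence $\mathcal A\Phi=V$ on $\Gamma$. ∎

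### D.2 Proof of Lemma 2

For $k\ge2$, let

$$Z_k:=\|\nabla F(x^{k-1};\xi^k,\xi^{k-1})\|^2-\operatorname{tr}\Sigma_0(x^{k-1}).$$

This variable is $\mathcal F_k$-measurable, bounded by $B^2$, and centered given $\mathcal F_{k-2}$. Apply Azuma's inequality to the even and odd indices separately, and take a union bound over $n$. With probability at least $1-\delta$, we get $|\sum_{k=2}^nZ_k|\le C_\delta n^{2/3}$ for all $n$. Moreover,

$$\big|\|g^k\|^2-\operatorname{tr}\Sigma_0(x^k)-Z_k\big|\le C\|x^k-x^{k-1}\|.$$

Convexity gives $\|m^k\|^2\le(1-\theta)\sum_{j\le k}\theta^{k-j}\|g^j\|^2$. Since $v^k$ is nondecreasing, we obtain, as in Lemma 3 of Sun et al. (2023),

$$\sum_{k\le n}\|x^{k+1}-x^k\|^2\le\eta^2\sum_{j\le n}\frac{\|g^j\|^2}{v^j}\le\eta^2\ln\Big(1+\frac{nB^2}{v^0}\Big).$$

By Cauchy–Schwarz, $\sum_{k\le n}\|x^{k+1}-x^k\|\le Cn^{2/3}$. Summing these estimates proves the lemma. ∎

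### D.3 Proof of Lemma 3

**Expansion.** Algorithm 1 gives the exact identity

$$y^{k+1}=y^k-\gamma_kg^k+\tfrac\theta{1-\theta}(\gamma_{k-1}-\gamma_k)m^{k-1}.$$

Fix $k\ge3$. Put $\Delta_k:=\gamma_{k-3}-\gamma_k$, and note that $\sum_k\Delta_k\le3\gamma_0\le C\eta$. The quantities

$$\gamma:=\gamma_{k-2},\qquad y:=y^{k-1},\qquad\mu:=\tfrac{\theta^2}{1-\theta}m^{k-2}$$

are $\mathcal F_{k-2}$-measurable. Define the random functions

$$\hat g:=\nabla F(\cdot;\xi^k,\xi^{k-1}),\qquad\hat g':=\nabla F(\cdot;\xi^{k-1},\xi^{k-2}),\qquad\hat H:=\nabla^2F(\cdot;\xi^k,\xi^{k-1}).$$

Functions written without an argument are evaluated at $y$. Since $g^{k-1}=\hat g'+\mathcal O(\gamma)$, we have

$$y^k=y-\gamma\hat g'+\mathcal O(\gamma^2+\Delta_k),\qquad x^k=y+\gamma\mu-(1-\theta)\gamma\hat g'+\mathcal O(\gamma^2+\Delta_k).$$

Taylor's formula then gives

$$g^k=\hat g+\gamma\hat H\big(\mu-(1-\theta)\hat g'\big)+\mathcal O(\gamma^2+\Delta_k),$$

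$$\nabla\varphi(y^k)=\nabla\varphi-\gamma\nabla^2\varphi\,\hat g'+\mathcal O(\gamma^2+\Delta_k).$$

Using $y^{k+1}=y^k-\gamma g^k+\mathcal O(\Delta_k)$, we obtain

$$\varphi(y^{k+1})-\varphi(y^k)=-\gamma\langle\nabla\varphi,\hat g\rangle-\gamma^2\langle\nabla\varphi,\hat H\mu\rangle+\gamma^2\Psi_k(y)+\mathcal O(\gamma^3+\Delta_k),\tag{15}$$

where $\Psi_k$ is the random function

$$\Psi_k:=\tfrac12\hat g^\top\nabla^2\varphi\,\hat g+\hat g^\top\nabla^2\varphi\,\hat g'+(1-\theta)\langle\nabla\varphi,\hat H\hat g'\rangle.$$

It is uniformly bounded and Lipschitz, and it depends only on $\xi^k,\xi^{k-1},\xi^{k-2}$. Conditioning on the shared sample $\xi^{k-1}$ shows that $\mathbb E\Psi_k(x)=\mathcal A\varphi(x)$ for every fixed $x$. By (6), we may replace $\gamma^2\Psi_k(y)$ in (15) by $\gamma_{k-3}^2\Psi_k(x^{k-2})$ without changing the order of the error.

**Centering.** Define

$$X_k:=-\gamma\langle\nabla\varphi,\hat g-\nabla f\rangle-\gamma^2\langle\nabla\varphi,(\hat H-H)\mu\rangle+\gamma_{k-3}^2(\Psi_k-\mathcal A\varphi)(x^{k-2}).$$

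The first two terms are centered given $\mathcal F_{k-2}$, and the third is centered given $\mathcal F_{k-3}$. Thus $X_k$ is $\mathcal F_k$-measurable and $\mathbb E[X_k\mid\mathcal F_{k-3}]=0$.

Because $\varphi$ is tangential and Assumption 3 holds, the bounded Lipschitz functions $\langle\nabla\varphi,\nabla F(\cdot;\xi,\xi')\rangle$ and $H\nabla\varphi$ vanish on $\Gamma$. With (6), this has two consequences. First,

$$|X_k|\le\beta_k:=C(\gamma_{k-3}D_{k-2}+\gamma_{k-3}^2),\qquad\sum_{k=3}^n\beta_k^2\le CT_n,$$

where $\beta_k$ is $\mathcal F_{k-3}$-measurable. Second, $\gamma^2\langle\nabla\varphi,H\mu\rangle=\mathcal O(\gamma_k^2D_k+\gamma_k^3)$. Equation (15) therefore becomes

$$\varphi(y^{k+1})-\varphi(y^k)=-\gamma_{k-2}\langle\nabla\varphi,\nabla f\rangle(y^{k-1})+\gamma_k^2\mathcal A\varphi(x^k)+X_k+\varrho_k,$$

with $|\varrho_k|\le C(\gamma_k^2D_k+\gamma_k^3+\Delta_k)$. Summing over $k$ gives, for $n\ge3$,

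$$E_n(\varphi)=Z_0+\sum_{k=3}^n(X_k+\varrho_k)+\mathcal O(\gamma_n),\tag{16}$$

where $Z_0=\mathcal O(\eta)$ does not depend on $n$. For $n\le2$, we have $E_n(\varphi)=\mathcal O(\eta)$ directly.

**Martingale bounds.** Along each residue class modulo $3$, the $X_k$ are martingale differences. By Hoeffding's lemma,

$$\exp\Big(\pm\lambda\sum X_k-\tfrac{\lambda^2}2\sum\beta_k^2\Big)$$

is a supermartingale along that class. Apply Ville's inequality to the three classes and both signs. With probability at least $1-6e^{-\lambda s}$,

$$\Big|\sum_{k=3}^nX_k\Big|\le3s+\frac\lambda2\sum_{k=3}^n\beta_k^2\qquad\text{for all }n.$$

Together with (16), this proves the first claim.

On $\{T_\infty<\infty\}$, the three martingales have finite predictable quadratic variation, so they converge almost surely. On the same event, $\sum_k|\varrho_k|<\infty$ and $\gamma_n\to0$. The second claim follows from (16). ∎
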